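\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{A Law of Robustness for the Earth-Mover Distance\\ via Optimal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under isoperimetry, a model with $K$ parameters per data point can fit noisy labels at most about $\sqrt K$ times more smoothly than a model with one. This is the law of robustness of Bubeck and Sellke, who left open its extension to the earth-mover distance. We show that a different and much harsher law holds in that metric. If each input is a cloud of $m$ independent points from an \emph{arbitrary} distribution on $[0,1]^k$, the gain is at most of order $K^{1/2-1/k}$ for $k\ge3$, of order $\sqrt{\log K}$ for $k=2$, and bounded for $k=1$. For uniform points and $k\geq 2$ we give matching constructions. The same law then governs the \emph{Euclidean} Lipschitz constant of permutation-invariant models, for which the Bubeck--Sellke bound is therefore far from tight. In the plane we find the optimal Euclidean constant exactly: it is $(1+o(1))\sqrt{8\pi m/\log K}$.
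\end{abstract}

\section{Introduction}

A model with about $n$ parameters can fit $n$ noisy labels, but in high dimension it must vary abruptly to do so. How much smoother can it become if it is made $K$ times larger? For isoperimetric data in $\R^d$, Bubeck and Sellke \cite{BS21} proved that its Lipschitz constant is at least $\sqrt{d/K}$ up to logarithms, and that this can be attained. For images and point clouds, however, a perturbation is often measured by how far it moves mass. In \cite[Section 1.3]{BS21} they raise the extension of their law to this earth-mover distance, and locate the difficulty in finding realistic isoperimetric distributions. We prove a law for this metric that needs no regularity assumption, and find that isoperimetry predicts the wrong tradeoff.

A \emph{cloud} is a measure $x=\frac1m\sum_{j\le m}\delta_{\xi_j}$. For $q\in\{1,2\}$, the Wasserstein distance between two clouds is
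\[
W_q(x,x')=\min_{\pi\in S_m}\Big(\frac1m\sum_{j=1}^m|\xi_j-\xi'_{\pi(j)}|^q\Big)^{1/q},
\]
and $\Lip_q$ denotes the corresponding Lipschitz constant. The earth-mover distance is $W_1$. For $K\ge1$ put
\[
\varphi_1(K)=1,\qquad \varphi_2(K)=\sqrt{\log(eK)},\qquad \varphi_k(K)=K^{\frac12-\frac1k}\quad(k\ge3).
\]

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:inf}
Let $(x_i,y_i)_{i\le n}$ be i.i.d.\ clouds with labels in $[-1,1]$, and let $\F$ be a class of functions of a cloud. Suppose that:
\begin{enumerate}
\item $\F$ depends in a Lipschitz way on $p\geq n$ parameters of polynomial size.
\item A cloud consists of $m$ independent samples from some distribution on $[0,1]^k$. (Mixtures of such laws are allowed.)
\item The labels are noisy: $\sigma^2=\E\,\Var[y|x]>0$.
\end{enumerate}
Then for some $K=\widetilde O(p/n)$, with high probability every $f\in\F$ satisfies
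\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\epsilon\quad\Longrightarrow\quad \Lip_1(f)\ge\Omega\Big(\frac\epsilon\sigma\cdot\frac{\sqrt m}{\varphi_k(K)}\Big).
\]
\end{theorem}

\begin{remark}
For uniform points and $k\ge2$, Theorem~\ref{thm:tight} attains this bound up to a constant factor, from $K=\mathrm{polylog}(n)$ up to $K=m$. Beyond $K=m$ more parameters do not help. If distances are rescaled so that two typical clouds are at distance $1$, the optimal Lipschitz constant is therefore of order
\[
\sqrt{\frac{\log m}{\log K}}\quad(k=2),\qquad\qquad\Big(\frac mK\Big)^{\frac12-\frac1k}\quad(k\ge3).
\]
An $O(1)$-Lipschitz fit thus needs $K=m^{\Omega(1)}$ in the plane and $K=\Omega(m)$ in higher dimension. Isoperimetry gives only $K=\Omega(\log m)$ and $K=\Omega(m^{1-2/k})$ respectively; see Section~\ref{sec:related}.
\end{remark}

\begin{remark}\label{rem:euclid}
Our results also sharpen \cite{BS21} in its own Euclidean setting. List $m$ uniform points as a vector $m^{-1/2}(\xi_1,\dots,\xi_m)\in\R^{km}$. This vector is isoperimetric, and unconstrained models attain Lipschitz constant of order $\sqrt{m/K}$. For a permutation-invariant model the Euclidean Lipschitz constant equals $\Lip_2$, and Theorem~\ref{thm:w2} shows that $\Lip_2$ also obeys Theorem~\ref{thm:inf}. A factor $t$ in smoothness costs $K\approx t^2$ without invariance. With invariance it costs $K\approx t^6$ in three dimensions and $K=e^{\Theta(t^2)}$ in two. In the latter case Theorem~\ref{thm:exact} identifies the optimal constant for interpolating random signs as
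\[
(1+o(1))\sqrt{\frac{8\pi m}{\log K}}.
\]
\end{remark}

\subsection{What the law might mean for real data}

The case $k=2$ includes photon-count images, where the sampling distribution is the noiseless image and $m$ is the number of photons. It also includes points sampled from a surface in space (Remark~\ref{rem:surface}), and the same law holds for images with Gaussian pixel noise (Section~\ref{sec:finite}). Taking the leading term literally, an increase from $10$ to $1000$ parameters per example improves smoothness by a factor $\sqrt3$, where the Euclidean law allows a factor $10$. Scaling up may therefore be a much weaker remedy against attacks that move mass than against attacks that change pixel values.

This reading is speculative. The theorem concerns the cost of separating noisy copies of the same underlying shape, and it requires fewer shapes than examples. It says nothing about how robustly different shapes can be told apart.

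\subsection{Related work}\label{sec:related}

The law of robustness was conjectured for two-layer networks in \cite{BLN21} and proved for Lipschitz-parametrized classes in \cite{BS21}. Later work treats two-layer networks with unbounded weights \cite{Shm26}, log-concave covariates \cite{Pet26a}, and heterogeneous or dependent data \cite{Pet26b}. The last paper also notes that its bounds hold in metric spaces with concentration. Without concentration, a bound of order $\sqrt{n/p}$ is given in \cite{WHZ23}. Earth-mover attacks and defenses were developed in \cite{WSK19,LF20}, and the effect of pixel noise on this distance is studied in \cite{LMM25}. We know of no earlier sharp tradeoff between size and robustness in a transport metric.

Two bounds for uniform clouds follow from known results. First, a $1$-Lipschitz function of a cloud is subgaussian at scale $m^{-1/2}$, so the argument of \cite{BS21} gives $\Lip_q(f)\gtrsim\sqrt{m/K}$. A coordinate of the center of mass shows that this scale cannot be improved. Second, two independent clouds are at distance of order $\varphi_k(m)/\sqrt m$, so every interpolant of random signs has $\Lip_q(f)\gtrsim\sqrt m/\varphi_k(m)$. For $k=2$ this is the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT84}. Its sharp form, predicted in \cite{CLPS14} and proved by Ambrosio, Stra and Trevisan \cite{AST19}, says that independent uniform clouds in $[0,1]^2$ satisfy
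\begin{equation}\label{eq:AST}
\E\,W_2(x,x')^2=(1+o(1))\frac{\log m}{2\pi m}.
\end{equation}
Our law contains both bounds. It says that a model with $K$ parameters per example can exploit the matching cost only on the scales resolved by a grid of $K$ cells.

We borrow several ideas. The reduction to correlation with the noise and the net argument come from \cite{BS21}. Recursive halving of the cube comes from \cite{AKT84}. Replacing transport by a Poisson equation is the approach of \cite{CLPS14,AST19}, and Fourier bounds for arbitrary distributions appear in \cite{BL21}. Our use of Lipschitz truncation follows \cite{AST19}. What we add is the form of isoperimetry defined next, and a coupling of clouds with prescribed histograms that achieves the sharp constant (Lemma~\ref{lem:sweep}).

\subsection{Isoperimetry with slack}

\begin{definition}\label{def:slack}
A random point $x$ of a metric space is \emph{$(s,\Delta)$-isoperimetric} if it can be coupled with a random variable $D\ge0$, with $\E D^2\le\Delta^2$, so that the following holds. For every bounded $1$-Lipschitz $f$ there is a constant $c_f$ with
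\[
\E\exp\Big(\frac{(|f(x)-c_f|-D)_+^2}{s^2}\Big)\le2 .
\]
\end{definition}

Ordinary isoperimetry in dimension $d$ corresponds to $\Delta=0$ and $s\approx d^{-1/2}$. The slack $D$ is the same for all $f$, so it is unaffected by a union bound over a function class. Allowing a little slack can make $s$ much smaller.

Throughout, $c,C>0$ denote constants depending only on $k$, and logarithms are natural. We use the inequalities of Hoeffding and Bernstein, and three further standard facts.
\begin{itemize}
\item If $\Prob(|Z|\ge t)\le2e^{-t^2/u^2}$ for all $t\geq0$, then $\E e^{Z^2/(3u^2)}\le2$.
\item (McDiarmid) If $Z$ is a function of $m$ independent variables, each of which affects it by at most $u$, then each tail of $Z-\E Z$ at $t$ is at most $e^{-2t^2/(mu^2)}$.
\item If $Z$ is a $u$-Lipschitz function of a standard Gaussian vector, or of a uniform point of a unit cube of any dimension, then $\Prob(|Z-\E Z|\ge t)\le2e^{-t^2/(2u^2)}$.
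\end{itemize}
We also need the grid graph on $[b]^k$, which has $B=b^k$ vertices and at most $kB$ edges. Its Laplacian $\mathcal L$ has the orthonormal discrete cosine eigenbasis $\psi_a$, $a\in\{0,\dots,b-1\}^k$, with
\begin{equation}\label{eq:grid}
\|\psi_a\|_\infty^2\le\frac{2^k}B,\qquad\lambda_a=\sum_{j\le k}4\sin^2\frac{\pi a_j}{2b}\ge\frac{4|a|^2}{b^2},\qquad\sum_{a\ne0}|a|^{-2}\le C\varphi_k(B)^2 .
\end{equation}
For $k=2$ the last sum is $\frac\pi2\log b+O(1)$. If $u$ is a function on the vertices with sum zero, let $I(u)$ be the electrical flow with divergence $u$, that is, the discrete gradient of $\mathcal L^{-1}u$. For every $g$ that changes by at most $1$ across each edge, summation by parts gives
\begin{equation}\label{eq:flow}
\langle g,u\rangle\le\sqrt{kB}\,\|I(u)\|_2,\qquad\text{where}\quad\|I(u)\|_2^2=\sum_{a\ne0}\frac{\langle u,\psi_a\rangle^2}{\lambda_a}.
\end{equation}

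\section{A finite approach to the earth-mover law}\label{sec:finite}

The mechanism is easiest to see for an image of mass one on $d=b^2$ pixels in the unit square, corrupted by mass-preserving white noise of relative size $\beta$. Write $x=x_0+\frac\beta d\sum_{a\ne0}\gamma_a\psi_a$ with independent standard Gaussians $\gamma_a$. By \eqref{eq:grid}, \eqref{eq:flow} and the dual formula for $W_1$, which also defines the distance when some pixels are negative,
\[
W_1(x,x')^2\le\frac{\beta^2}d\sum_{a\ne0}\frac{(\gamma_a-\gamma'_a)^2}{|a|^2}.
\]
The lowest frequencies limit concentration to the scale $\beta/\sqrt d$. Now delete all frequencies $|a|\le\sqrt K$. This moves the image by a distance $D$ with $\E D^2\le C\beta^2\log(eK)/d$, and what remains concentrates at the far smaller scale $s=C\beta/\sqrt{dK}$. A union bound over $e^{nK}$ functions multiplies $s$ by $\sqrt K$ and leaves $D$ alone. The next theorem therefore gives a Lipschitz lower bound of order $\beta^{-1}\sqrt{d/\log(eK)}$ for such images.

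\begin{theorem}\label{thm:finite}
Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i$ in a metric space, $y_i\in[-1,1]$ and $\sigma^2=\E\,\Var[y|x]>0$. Suppose that the law of $x_i$ is a mixture of $r$ laws, each $(s,\Delta)$-isoperimetric. Let $\epsilon,\delta\in(0,1)$ satisfy $n\epsilon^2\ge C(r+\log(1/\delta))$. Let $\F$ be finite and $K\ge1+\frac1n\log|\F|$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\epsilon\quad\Longrightarrow\quad\Lip(f)>L:=\frac{\epsilon}{32\sigma(\Delta+s\sqrt K)}.
\]
\end{theorem}

The size of the class enters only through the following lemma.

\begin{lemma}\label{lem:union}
For each $f\in\F$ let $R_{f,1},\dots,R_{f,n}$ be independent, with $\E\exp(R_{f,i}^2/s^2)\le2$. Put $Z=\max_f\frac1n\sum_iR_{f,i}^2$. If $K\ge1+\frac1n\log|\F|$, then $\E Z\le s^2K$ and $\Prob(Z>2s^2K)\le e^{-n}$.
\end{lemma}

\begin{proof}
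We have $\E e^{nZ/s^2}\le2^n|\F|\le e^{nK}$. Apply the inequalities of Jensen and Markov.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $\epsilon\le\sigma^2$. Discard the functions that are not $L$-Lipschitz, and clip the others to $[-1,1]$. We must show that none of them fits the data. Given $x_i$, sample its mixture component $\ell_i$ and its slack $D_i$ from their conditional law, independently of $y_i$. Definition~\ref{def:slack} provides constants $c_{f,\ell}$, which we may clip to $[-1,1]$, such that
\begin{equation}\label{eq:decomp}
|f(x_i)-c_{f,\ell_i}|\le\min(LD_i,2)+LR_{f,i},
\end{equation}
with $R_{f,i}$ as in Lemma~\ref{lem:union}. The variables $U_i=\min(LD_i,2)^2$ lie in $[0,4]$, so $\E e^{U_i/4}\le1+\frac12\E U_i\le e^{L^2\Delta^2/2}$. Hence $\sum_iU_i\le2nL^2\Delta^2+4\log(4/\delta)$ with probability at least $1-\delta/4$. Combining this with Lemma~\ref{lem:union} and $\sigma\leq1$, with probability at least $1-\delta/2$ every $f$ satisfies
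\begin{equation}\label{eq:flat}
\frac1n\sum_i(f(x_i)-c_{f,\ell_i})^2\le4L^2(\Delta^2+s^2K)+\frac{8\log(4/\delta)}n\le\frac{\epsilon^2}{128\sigma^2}.
\end{equation}

Let $\bar y_i=\E[y_i|x_i]$ and $z_i=y_i-\bar y_i$, so that $|z_i|\le2$ and $\E[z_i|x_i,\ell_i]=0$. By Hoeffding's inequality, outside an event of probability $(3+2^r)e^{-n\epsilon^2/512}\le\delta/2$,
\[
\Big|\frac1n\sum_iz_i^2-\sigma^2\Big|\le\frac\epsilon8,\qquad\frac1n\sum_iz_i\bar y_i\ge-\frac\epsilon8,\qquad\max_{\omega\in\{\pm1\}^r}\frac1n\sum_iz_i\omega_{\ell_i}\le\frac\epsilon8 .
\]
Suppose that $f$ has training error at most $\sigma^2-\epsilon$. Since $(y_i-f(x_i))^2\ge z_i^2+2z_i\bar y_i-2z_if(x_i)$, the first two bounds give $\frac1n\sum_iz_if(x_i)\ge5\epsilon/16$. The third then gives $\frac1n\sum_iz_i(f(x_i)-c_{f,\ell_i})\ge3\epsilon/16$. But $\frac1n\sum_iz_i^2\le2\sigma^2$, so Cauchy--Schwarz and \eqref{eq:flat} bound this average by $\epsilon/8$, a contradiction.
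\end{proof}

For clouds, a histogram plays the role of the low frequencies. Let the points be i.i.d.\ with law $\rho$. Partition $[0,1]^k$ into $B=b^k$ cells of side $1/b$, and let $N=(N_v)_{v\in[b]^k}$ count the points in each cell. Write $\mu_N$ for the law of the cloud given $N$, and $\bar f(N)$ for the mean of $f$ under $\mu_N$. Let $\Gamma_q(N,N')$ be the infimum of $\E W_q(x,x')$ over couplings of $\mu_N$ and $\mu_{N'}$. In $\E\Gamma_q^2$, the arguments are the histograms of two independent clouds.

\begin{lemma}\label{lem:hist}
Let $q=1$ with $\rho$ arbitrary, or $q=2$ with $\rho$ uniform. If $\Lip_q(f)\le1$, then
\begin{equation}\label{eq:hist}
\E\exp\Big(\frac{(f(x)-\bar f(N))^2}{s^2}\Big)\le2\quad\text{for }s=\frac C{b\sqrt m},\qquad|\bar f(N)-\bar f(N')|\le\Gamma_q(N,N').
\end{equation}
With $\Delta^2=\E\Gamma_q^2$, the cloud is $(s,\Delta)$-isoperimetric. It is also $(s',\Delta+\sqrt k/b)$-isoperimetric for every $s'>0$.
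\end{lemma}

\begin{proof}
Condition on the cell of each point. The points remain independent, and the conditional mean of $f$ is $\bar f(N)$. If $q=1$, moving a point within its cell changes $f$ by at most $\sqrt k/(bm)$, and we use McDiarmid's inequality. If $q=2$, then $f$ is a $1/(b\sqrt m)$-Lipschitz function of the rescaled positions within the cells, which form a uniform point of $[0,1]^{km}$. This proves the first inequality. The second follows from the definition of $\Gamma_q$.

Now take $c_f=\E f$ and $D=\E[\Gamma_q(N,N')\mid N]$, so that $|\bar f(N)-c_f|\le D$ and $\E D^2\le\Delta^2$. For the last assertion, note that $|f(x)-\bar f(N)|\le\sqrt k/b$, and add this amount to $D$.
\end{proof}

\begin{proposition}\label{prop:w1}
For every $\rho$ on $[0,1]^k$ and every $K\ge1$, the cloud is $(s,\Delta)$-isoperimetric for $W_1$, for some $s,\Delta$ not depending on $\rho$ with
\begin{equation}\label{eq:target}
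\Delta+s\sqrt K\le\frac{C\varphi_k(\min(K,m))}{\sqrt m}.
\end{equation}
\end{proposition}

\begin{proof}
Couple $\mu_N$ and $\mu_{N'}$ so that the clouds share $\min(N_v,N'_v)$ points in each cell $v$. Match the remaining points by an integer transport plan that is optimal for the graph distance between cells. By Kantorovich duality and \eqref{eq:flow}, this plan has total graph length at most $\sqrt{kB}\|I(N-N')\|_2$. Points in cells at graph distance $j\ge1$ are at most $(1+\sqrt k)j/b$ apart. Therefore
\[
\Gamma_1(N,N')\le\frac{C\sqrt B}{bm}\|I(N-N')\|_2 .
\]
If $v$ denotes the cell of a sample from $\rho$, then
\begin{equation}\label{eq:energy}
\E\|I(N-N')\|_2^2=2m\sum_{a\ne0}\frac{\Var\,\psi_a(v)}{\lambda_a}.
\end{equation}
By \eqref{eq:grid} this is at most $Cmb^2\varphi_k(B)^2/B$, so $\E\Gamma_1^2\le C\varphi_k(B)^2/m$. Choose $b=\lceil\min(K,m)^{1/k}\rceil$ and apply Lemma~\ref{lem:hist}, using its last assertion if $K>m$. Since $u^{1/2-1/k}\le\varphi_k(u)$ for all $u\ge1$, we obtain \eqref{eq:target}.
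\end{proof}

Passing to a net gives the precise form of Theorem~\ref{thm:inf}.

\begin{theorem}\label{thm:main}
Let $(x_i,y_i)_{i\le n}$ be i.i.d.\ clouds with labels in $[-1,1]$, and let $\epsilon,\delta\in(0,1)$. Suppose that:
\begin{enumerate}
\item $\F=\{f_w:w\in\Theta\}$, where $\Theta\subset\R^p$ has diameter at most $M$ and $\|f_w-f_{w'}\|_\infty\le J\|w-w'\|$.
\item The law of $x_i$ is a mixture of $r$ laws, under the $\ell$-th of which the $m$ points are i.i.d.\ from a distribution $\rho_\ell$ on $[0,1]^k$. Moreover $n\epsilon^2\ge C(r+\log(1/\delta))$.
\item $\sigma^2=\E\,\Var[y|x]>0$.
\end{enumerate}
Put $K=\min\{m,\,1+\frac pn\log(1+16MJ/\epsilon)\}$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\epsilon\quad\Longrightarrow\quad\Lip_1(f)\ge\frac{c\,\epsilon}\sigma\cdot\frac{\sqrt m}{\varphi_k(K)}.
\]
\end{theorem}

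\begin{proof}
Clip the functions to $[-1,1]$ and let $L$ be the claimed bound. The set $\{w:\Lip_1(f_w)\le L\}$ contains an $\epsilon/(8J)$-net of itself with at most $(1+16MJ/\epsilon)^p$ elements. Moving to the net changes a function by at most $\epsilon/8$, and its training error by at most $\epsilon/2$. By Theorem~\ref{thm:finite} and Proposition~\ref{prop:w1}, if $c$ is small then with probability at least $1-\delta$ no net function has error at most $\sigma^2-\epsilon/2$.
\end{proof}

\begin{remark}\label{rem:surface}
Applying a $\Lambda$-Lipschitz map to every point of a cloud multiplies $s$ and $\Delta$ by at most $\Lambda$. So the $\rho_\ell$ may be replaced by $\Lambda$-Lipschitz images in any metric space, at the cost of dividing the bound by $\Lambda$. In particular, points on a Lipschitz surface obey the law with $k=2$, whatever the ambient dimension.
\end{remark}

\section{Permutation-invariant networks}\label{sec:w2}

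Since $W_1\le W_2$, we have $\Lip_2\le\Lip_1$, and a lower bound on $\Lip_2$ is the stronger statement. It requires some regularity of the distribution, as Appendix~\ref{sec:app} shows.

\begin{theorem}\label{thm:w2}
A uniform cloud in $[0,1]^k$ satisfies the conclusion of Proposition~\ref{prop:w1} for $W_2$. Consequently, Theorem~\ref{thm:main} holds with $\Lambda\,\Lip_2(f)$ in place of $\Lip_1(f)$ when each $\rho_\ell$ is a $\Lambda$-Lipschitz image of the uniform distribution.
\end{theorem}

This applies to networks with shared weights and pooling, of the kind introduced in \cite{ZKR17,QSMG17}. Consider an invariant network of depth $T$ with $S$ connections, biases included, and $p\le S$ parameters in $[-w_0,w_0]$, where $w_0\ge1$. Each neuron either takes a mean or maximum of earlier neurons, or applies a ReLU or the identity to an affine combination of them. By induction, a neuron at depth $j$ is bounded by $(Sw_0)^j$ and is $j(Sw_0)^j$-Lipschitz in the parameters. Thus $K\le1+C\frac{pT}n\log(2Sw_0/\epsilon)$. In the plane, depth therefore affects the law only through $\log T$, and the size of the weights only through an iterated logarithm.

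The coupling of Proposition~\ref{prop:w1} is too costly for $W_2$, because it moves a few points a long way. We will instead move every point slightly, one coordinate at a time, by sorting.

\begin{lemma}\label{lem:sort}
Let $E_1,\dots,E_b$ be consecutive intervals, and place $N_v\ge1$ independent uniform points in $E_v$. Let $\xi_{(1)}\le\dots\le\xi_{(m')}$ be all the points in order. Let $Q$ be the increasing piecewise linear function on $[0,m']$ sending the partial sums of $(N_v)$ to the endpoints of the intervals. Then
\[
\E\int_0^{m'}\big(\xi_{(\lceil u\rceil)}-Q(u)\big)^2du\le2\sum_v|E_v|^2 .
\]
\end{lemma}

\begin{proof}
The integral splits over the intervals, so it suffices to treat $N$ points in $[0,1]$. The $j$-th has variance at most $1/(4N)$ and mean $j/(N+1)\in[(j-1)/N,j/N]$. The expected integral is thus at most $N(\frac1{4N}+\frac1{N^2})\le2$.
\end{proof}

We use the lemma through the following \emph{sorting coupling}. Take two random configurations of equally many points in a box. Each consists of prescribed numbers of independent uniform points in slabs perpendicular to one fixed axis. Sample and sort the coordinates along this axis separately for the two configurations. Then give the $j$-th points of both the same remaining coordinates, chosen uniformly and independently. Both unordered configurations have the correct law, and matched points differ only along the axis.

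\begin{lemma}\label{lem:sweep}
Let $k=2$, let $\rho$ be uniform, and suppose $m\ge C$ and $B=b^2\le m/\log^3m$. Then
\[
\big(\E\Gamma_2^2\big)^{1/2}\le\frac1{\sqrt m}\Big(\sqrt{\frac{\log B}{2\pi}}+C\Big).
\]
\end{lemma}

\begin{proof}
We realize the horizontal part of the electrical flow by sorting rows, and its vertical part by sorting columns.

Let $I^*=I(N-N')$. By the integrality theorem for network flows, there is an integer flow $I$ with the same divergence that differs from $I^*$ by at most $1$ on each edge. Let $I_{\rm h}$ and $I_{\rm v}$ be its horizontal and vertical parts, and define the intermediate histogram
\[
N''=N-\operatorname{div}I_{\rm h}=N'+\operatorname{div}I_{\rm v}.
\]
Put $\nu=m/B$ and $\eta=(\log m)^{-1/2}$. We claim that, with probability at least $1-1/m$,
\begin{equation}\label{eq:balanced}
\text{all entries of $N$, $N'$ and $N''$ lie in }[(1-\eta)\nu,(1+\eta)\nu].
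\end{equation}
Indeed $\operatorname{div}I^*_{\rm h}=A(N-N')$, where $A=\mathcal L_{\rm h}\mathcal L^{-1}$ (set to zero on constants) and $\mathcal L_{\rm h}$ is the Laplacian of the horizontal edges. The matrix $A$ is diagonal in the basis $(\psi_a)$ with eigenvalues in $[0,1]$, so its rows have Euclidean norm at most $1$. Each entry of $A(N-N')$ is therefore a sum of $m$ independent centered variables bounded by $2$, with total variance at most $2\nu$. The same is true of $N_v-\nu$ and $N'_v-\nu$. By Bernstein's inequality, all these quantities are at most $\eta\nu/3$ in absolute value, except with probability $6Be^{-c\eta^2\nu}\le1/m$. Rounding the flow changes an entry of $N''$ by at most $2\le\eta\nu/3$. This proves the claim.

Fix $N,N'$ satisfying \eqref{eq:balanced}, and consider one row of cells. There $N$ and $N''$ have the same total. Let $Q,\tilde Q$ be their functions from Lemma~\ref{lem:sort}, with inverses $G,\tilde G$. The slopes of $G$ and $\tilde G$ lie between $(1-\eta)b\nu$ and $(1+\eta)b\nu$. The difference $G-\tilde G$ is piecewise linear and vanishes at $0$ and $1$, and its value at the boundary between two cells is the flow across the corresponding edge. Substituting $u=G(t)$, and using convexity of the square in the last step,
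\[
\int(Q-\tilde Q)^2du=\int_0^1\big(\tilde Q(\tilde G(t))-\tilde Q(G(t))\big)^2\,dG(t)\le\frac\theta{b\nu}\int_0^1(G-\tilde G)^2dt\le\frac\theta m\sum_{e\text{ in the row}}I_e^2,
\]
where $\theta=(1+\eta)/(1-\eta)^2$. Apply the sorting coupling independently in all rows. This couples $\mu_N$ with $\mu_{N''}$. By Lemma~\ref{lem:sort} and the triangle inequality in $L^2$, the expected sum of squared displacements is at most $(\sqrt{\theta/m}\,\|I_{\rm h}\|_2+2\sqrt2)^2$. Sorting columns couples $\mu_{N''}$ with $\mu_{N'}$, with the same bound in terms of $I_{\rm v}$.

Glue the two couplings along the intermediate cloud. Each point moves horizontally and then vertically, so its squared displacements add. Since $\|I-I^*\|_2\le\sqrt{2B}$, we get
\[
\sqrt m\,\Gamma_2(N,N')\le\sqrt{\theta/m}\,\|I\|_2+4\le\sqrt{\theta/m}\,\|I^*\|_2+C .
\]
When \eqref{eq:balanced} fails we use $\Gamma_2\le\sqrt2$, which contributes at most $2/m$ to $\E\Gamma_2^2$.

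It remains to compute the energy. The inequality $\sin^2u\ge u^2-u^4/3$ and \eqref{eq:grid} give $1/\lambda_a\le b^2/(\pi^2|a|^2)+C$. For uniform $\rho$ we have $\Var\,\psi_a(v)=1/B$, so \eqref{eq:energy} yields
\[
\frac1m\E\|I^*\|_2^2\le\frac2{\pi^2}\sum_{a\ne0}|a|^{-2}+C\le\frac{\log B}{2\pi}+C .
\]
Finally $(\sqrt\theta-1)\sqrt{\log B}\le C$ by the choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
The second assertion follows from the first as in Theorem~\ref{thm:main} and Remark~\ref{rem:surface}.

Let $k=2$. If $m\geq C$ and $K\le m/\log^3m$, combine Lemmas~\ref{lem:hist} and~\ref{lem:sweep} with $b=\lfloor\sqrt K\rfloor$. Otherwise $\varphi_2(m)\le C\varphi_2(\min(K,m))$. We then take $c_f=\E f$, $D=\E[W_2(x,x')\mid x]$ and $s$ arbitrarily small, and use \eqref{eq:AST}.

Let $k\ne2$, and choose $j$ with $2^j\le\min(K,m)<2^{j+1}$. Start with the unit cube and assign it the quota $m$. At step $i=0,\dots,j-1$, cut each current box perpendicularly to axis $1+(i\bmod k)$. A box with quota $u$ is cut into boxes with quotas $\lfloor u/2\rfloor$ and $\lceil u/2\rceil$, and volumes proportional to these quotas. This multiplies a side by at most $\frac12(1+1/u)$, where $u\ge\lfloor m/2^i\rfloor$. Since $\sum_{i<j}1/\lfloor m/2^i\rfloor\le2$, the boxes after $i$ steps have sides at most $C2^{-i/k}$.

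Let $x^{(i)}$ be the cloud obtained by filling each of these $2^i$ boxes with its quota of independent uniform points, so that $x^{(0)}=x$. In one box, the configurations before and after a cut have the same linear function $Q$. The sorting coupling and Lemma~\ref{lem:sort} thus give $\E W_2(x^{(i)},x^{(i+1)})^2\le C2^{i(1-2/k)}/m$. Glue these couplings and set $D=W_2(x,x^{(j)})$. Summing a geometric series,
\[
(\E D^2)^{1/2}\le\frac C{\sqrt m}\sum_{i<j}2^{i(\frac12-\frac1k)}\le\frac{C\varphi_k(\min(K,m))}{\sqrt m}.
\]
If $\Lip_2(f)\le1$, then $f(x^{(j)})$ is a $C2^{-j/k}m^{-1/2}$-Lipschitz function of a uniform point of $[0,1]^{km}$. Taking $c_f=\E f(x^{(j)})$ and $s=C2^{-j/k}m^{-1/2}$ proves \eqref{eq:target} for $K\le m$. For $K>m$ we have $|f(x^{(j)})-c_f|\le Cm^{-1/k}$. We add this amount to $D$ and take $s$ arbitrarily small.
\end{proof}

\section{Tightness and the exact constant}\label{sec:tight}

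In this section $x_1,\dots,x_n$ are independent uniform clouds and $n\ge2$. We measure the size of a class by $\log|\F|$, as in Theorem~\ref{thm:finite}. A class of $e^{nK}$ functions with values in $[-1,1]$ can be indexed by $O(nK)$ binary parameters, and then satisfies the first assumption of Theorem~\ref{thm:main} with $J=2$.

\begin{theorem}\label{thm:tight}
Suppose that $k\ge3$ and $C\log n\le K\le m$, or that $k=2$ and $C\log^8n\le K\le m$. There is a class of at most $e^{nK}$ functions, each with $\Lip_1(f)\le C\sqrt m/\varphi_k(K)$, that with probability at least $1-n^{-2}$ interpolates every labeling of $x_1,\dots,x_n$ by signs.
\end{theorem}

Now let the labels be independent uniform signs, independent of the clouds. Define $L^*(n,m,K)$ as the infimum of all $L$ for which some class of at most $e^{nK}$ functions, each with $\Lip_2(f)\le L$, contains an interpolant with probability at least $1/2$.

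\begin{theorem}\label{thm:exact}
Let $k=2$. If $n\to\infty$, $K\le m$ and $\log K/\log\log n\to\infty$, then
\[
L^*(n,m,K)=(1+o(1))\sqrt{\frac{8\pi m}{\log K}}.
\]
\end{theorem}

All our constructions have the same form. A \emph{codebook} is a fixed family of at most $e^K-1$ nonnegative $1$-Lipschitz functions. It \emph{separates the data with margin $R$} if, for each $i$, some member $S_i$ has $S_i(x_i)=0$ and $S_i(x_j)\ge R$ for all $j\ne i$. In that case
\begin{equation}\label{eq:code}
f=\min\Big\{1,\ -1+\frac2R\min_{i:\,y_i=-1}S_i\Big\}
\end{equation}
is a $2/R$-Lipschitz interpolant, where an empty minimum is $+\infty$. For fixed $R$ there are at most $e^{nK}$ functions of this form.

\begin{proof}[Proof of Theorem~\ref{thm:tight} for $k\ge3$]
Use the grid with $b=\lfloor K^{1/k}\rfloor$. Let $g_v(u)$ be the distance from $u$ to the complement of cell $v$ in $\R^k$, and put $A_v(x)=\int g_v\,d(x-\rho)$. Every signed sum $\sum_v\pm g_v$ is $1$-Lipschitz, so $\sum_v|A_v(x)-A_v(x')|\le W_1(x,x')$. Hence the functions
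\[
S_\omega(x)=\sum_v(-\omega_vA_v(x))_+,\qquad\omega\in\{\pm1\}^B,
\]
form a codebook. We assign to $x_i$ the signs of the numbers $A_v(x_i)$, so that its function vanishes at $x_i$.

For a uniform cloud, $A_v$ is centered with variance $\alpha\ge c/(b^2Bm)$. Since $|g_v|\le1/b$ and $B\le m$, we have $\E A_v^4\le3\alpha^2+\alpha/(bm)^2\le C\alpha^2$. H\"older's inequality gives $\E|A_v|\ge c\sqrt\alpha$. Thus for every fixed $\omega$,
\[
\E S_\omega=\frac12\sum_v\E|A_v|\ge2R,\qquad R:=\frac{c\sqrt B}{b\sqrt m}.
\]
Replacing one point changes $S_\omega$ by at most $1/(bm)$. By McDiarmid's inequality, $\Prob(S_\omega<R)\le e^{-cB}\le n^{-4}$. Conditioning on $x_i$ and taking a union bound over pairs, we obtain separation with margin $R\ge cK^{1/2-1/k}/\sqrt m$.
\end{proof}

\begin{remark}
This argument is valid for every $k$. For $k=1$ and $K=C\log n\le m$ it gives Lipschitz constant $O(\sqrt{m\log n})$, so there we determine the optimum only up to a factor $\sqrt{\log n}$. Without invariance one can instead take $B=\lfloor K\rfloor$ and $S_\omega=(Bm)^{-1/2}\sum_{j\le B}(-\omega_j(\xi_{j,1}-\frac12))_+$. Its mean is $\frac18\sqrt{B/m}$, and Hoeffding's inequality gives the Euclidean constant $O(\sqrt{m/K})$ quoted in Remark~\ref{rem:euclid}, for $C\log n\le K\le m$.
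\end{remark}

In the plane a single scale does not suffice, and we store a smoothed copy of each cloud. Let $e_a(u)$, $a\in\mathbb Z_{\ge0}^2$, be the orthonormal basis of $L^2([0,1]^2)$ proportional to $\cos(\pi a_1u_1)\cos(\pi a_2u_2)$. It satisfies $|e_a|\le2$ and $|\nabla e_a|\le2\pi|a|$. For a signed measure $z$ write $\hat z(a)=\int e_a\,dz$ and $\|z\|_{-1}^2=\sum_{a\ne0}\hat z(a)^2/(\pi^2|a|^2)$. We use two known results.
\begin{itemize}
\item (\cite{Loe06}, \cite[Section 5.5.2]{San15}) If probability measures $\mu,\mu'$ on the square have densities in $[1-\eta,1+\eta]$, then
\begin{equation}\label{eq:loeper}
(1+\eta)^{-1/2}\|\mu-\mu'\|_{-1}\le W_2(\mu,\mu')\le(1-\eta)^{-1/2}\|\mu-\mu'\|_{-1}.
\end{equation}
\item (\cite{AF84}, \cite[Section 5]{AST19}) For smooth $h$ on the square and $\lambda>0$, some $\lambda$-Lipschitz $g$ agrees with $h$ outside a set of measure $C\lambda^{-4}\|\nabla h\|_4^4$. The gradients agree almost everywhere outside that set, so by Cauchy--Schwarz
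\begin{equation}\label{eq:lusin}
\|\nabla h-\nabla g\|_2^2\le C\lambda^{-2}\|\nabla h\|_4^4 .
\end{equation}
\end{itemize}

For an integer $t\ge1$, let $\zeta\in[-1,1]^2$ have independent coordinates with the Fej\'er density $\frac12\sum_{|j|<t}(1-|j|/t)\cos(\pi ju)$. Let $P_t\mu$ be the law of $\xi+\zeta$ folded back into the square by reflections, where $\xi\sim\mu$ is independent of $\zeta$. Folding is $1$-Lipschitz, so $P_t$ does not increase $W_1$ or $W_2$. Since $2\E\zeta_1^2\le\E(1-\cos\pi\zeta_1)=1/t$, we also have $W_1(P_t\mu,\mu)\le t^{-1/2}$. Finally, $P_t$ multiplies $\hat\mu(a)$ by $w_t(a)=(1-a_1/t)_+(1-a_2/t)_+$. Set
\[
t=\Big\lfloor\frac{\sqrt K}{\log(nK)}\Big\rfloor,\qquad t_0=\lceil\log n\rceil,\qquad w=w_t(1-w_{t_0}),\qquad V=\sum_{a\ne0}\frac{w(a)^2}{\pi^2|a|^2},\qquad\tau^2=\frac{2V}m .
\]
For $t_0\le|a|_\infty<t$ we have $w(a)^2\ge1-2(a_1+a_2)/t$. Hence, for $K\ge\max(C,\log^8n)$,
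\begin{equation}\label{eq:V}
V\ge\frac{\log(t/t_0)}{2\pi}-C\ge\frac{\log K}{4\pi}-\frac{\log\log(nK)}\pi-C\ge\frac{\log K}{8\pi}-C .
\end{equation}

\begin{lemma}\label{lem:plane}
For each $\eta\in(0,1/4)$ there is $K_0$ with the following property. If $\max(K_0,\log^8n)\le K\le m$, there are codebooks for $W_1$ and $W_2$ that, with probability at least $1-n^{-2}$, separate the data with margins $c\sqrt\eta\,\tau$ and $(1-3\eta)\tau$ respectively.
\end{lemma}

\begin{proof}
By \eqref{eq:V}, we may assume that both $K$ and $V$ are large in terms of $\eta$. Write $P=P_t$.

\emph{Storing the smoothed clouds.} Call a cloud $x$ typical if $Px$ has density in $[1-\eta,1+\eta]$ and $|\hat x(a)|\le K/\sqrt m$ for $0<|a|_\infty<t$. At a fixed location, the density of $Px$ is an average of $m$ independent variables in $[0,4t^2]$ with mean $1$. As a function of the location it is $Ct^3$-Lipschitz. Bernstein's inequality on a net, and Hoeffding's inequality for the coefficients, bound the probability of being atypical by
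\[
C\eta^{-2}t^6e^{-c\eta^2m/t^2}+2t^2e^{-K^2/8}\le\tfrac12n^{-3}.
\]
Here we used $m/t^2\ge\log^2(nK)$. Divide the range of the coefficient vector into cubes of side at most $1/(K\sqrt m)$. There are at most $\lceil2K^2\rceil^{t^2}\le e^K-1$ of them. Choose one typical cloud $\tilde x$ from each cube that contains one. By \eqref{eq:loeper}, every typical $x$ has a representative with $W_1(Px,P\tilde x)\le W_2(Px,P\tilde x)\le m^{-1/2}$. The codebook for $W_q$ consists of the functions
\[
S_{\tilde x}(x)=\big(W_q(Px,P\tilde x)-m^{-1/2}\big)_+ .
\]
When all the $x_i$ are typical, its margin is at least $\min_{i\ne j}W_q(Px_i,Px_j)-2m^{-1/2}$.

\emph{The expected separation.} Let $x,x'$ be independent uniform clouds and $z=(\mathrm{Id}-P_{t_0})P(x-x')$. Put $h=\sum_{a\ne0}\hat z(a)e_a/(\pi^2|a|^2)$. Green's formula gives $\int g\,dz=\int\nabla g\cdot\nabla h$ for Lipschitz $g$. Moreover
\[
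\|\nabla h\|_2\le\|Px-Px'\|_{-1},\qquad\E\|\nabla h\|_2^2=\tau^2 .
\]
For fixed $u$, the vector $m\nabla h(u)$ is a sum of $2m$ independent centered vectors of the form $\pm\sum_{a\neq0}w(a)e_a(\xi)\nabla e_a(u)/(\pi^2|a|^2)$. Each has second moment at most $4V$ and norm at most $Ct$. Since $t^2\le m$,
\[
\E\|\nabla h\|_4^4\le C\Big(\frac{V^2}{m^2}+\frac{t^2V}{m^3}\Big)\le C\tau^4 .
\]
Let $\lambda=C_1\tau/\sqrt\eta$ with $C_1$ a large constant, and define
\[
H=\sup_{\Lip(g)\le\lambda}\Big(2\int g\,dz-\|\nabla g\|_2^2\Big)=\|\nabla h\|_2^2-\inf_{\Lip(g)\le\lambda}\|\nabla h-\nabla g\|_2^2 .
\]
By \eqref{eq:lusin}, $\E H\ge(1-\eta)\tau^2$.

\emph{Separating all pairs.} Since $W_1(P_{t_0}\mu,\mu)\le t_0^{-1/2}$ for every probability measure $\mu$, replacing one of the $2m$ points changes $H$ by at most $4\lambda/(m\sqrt{t_0})$. McDiarmid's inequality gives
\[
\Prob\big(H<(1-2\eta)\tau^2\big)\le e^{-c\eta^3Vt_0}\le n^{-4}.
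\]
With probability at least $1-n^{-2}$, then, all clouds are typical and all pairs have $H\ge(1-2\eta)\tau^2$. The first formula for $H$, with the contraction property of $P_{t_0}$, gives $H\le4\lambda W_1(Px,Px')$. The second, with \eqref{eq:loeper}, gives $H\le(1+\eta)W_2(Px,Px')^2$. Therefore
\[
W_1(Px_i,Px_j)\ge\frac{\sqrt\eta\,\tau}{8C_1},\qquad W_2(Px_i,Px_j)\ge(1-2\eta)\tau\qquad(i\ne j).
\]
The loss $2m^{-1/2}=\tau\sqrt{2/V}$ is absorbed because $V$ is large.
\end{proof}

Taking $\eta=1/8$ and using \eqref{eq:code} and \eqref{eq:V} proves Theorem~\ref{thm:tight} for $k=2$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Under the hypotheses, \eqref{eq:V} gives $\tau^2\ge(1-o(1))\log K/(2\pi m)$. By Lemma~\ref{lem:plane} and \eqref{eq:code}, for every fixed $\eta\in(0,1/4)$ we eventually have $L^*\le2/((1-3\eta)\tau)$. This is the upper bound.

For the lower bound, fix $\eta\in(0,1)$ and a class $\F$ of at most $e^{nK}$ functions with $\Lip_2(f)\le L$. Suppose first that $K\le m/\log^3m$. Let $N^{(i)}$ be the histogram of $x_i$ for $b=\lfloor\sqrt K\rfloor$. By \eqref{eq:hist} and Lemma~\ref{lem:union}, with probability $1-o(1)$,
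\begin{equation}\label{eq:resid}
\sum_{i=1}^n\big(f(x_i)-\bar f(N^{(i)})\big)^2\le\frac{CL^2n}m\qquad\text{for all }f\in\F .
\end{equation}
By Lemma~\ref{lem:sweep}, $\E\Gamma_2^2\le\gamma^2$ for some $\gamma=(1+o(1))\sqrt{\log K/(2\pi m)}$. Split the data into $\lfloor n/2\rfloor$ disjoint pairs. Call a pair good if its labels differ and its histograms have $\Gamma_2\le(1+\eta)\gamma$. By Markov's inequality a pair is good with probability at least $\eta/4$. So with probability $1-o(1)$ there are at least $\eta n/10$ good pairs.

Suppose that these events hold and some $f\in\F$ interpolates. Then some good pair contributes at most $CL^2/(\eta m)$ to \eqref{eq:resid}. The values of $f$ on this pair differ by $2$, so \eqref{eq:hist} gives
\[
2\le L\Big((1+\eta)\gamma+\frac C{\sqrt{\eta m}}\Big)=(1+\eta+o(1))L\gamma .
\]
If instead $K>m/\log^3m$, then $\log K\sim\log m$. We define good pairs using the $W_2$ distance between the clouds themselves, and obtain the same inequality from \eqref{eq:AST}. Letting $\eta\to0$ completes the proof.
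\end{proof}

We do not determine the leading constant for $W_1$, or for $k\geq3$.

\section{A generalization bound}

As in \cite[Section 4]{BS21}, the law has a counterpart for Rademacher complexity. In the plane, the bound depends only logarithmically on the number of parameters.

\begin{corollary}
Let the clouds be drawn from a mixture of $r$ laws as in Theorem~\ref{thm:main}. Let $\F$ be a finite class of functions with values in $[-1,1]$ and $\Lip_1(f)\le L$, and put $K=\min\{m,1+\frac1n\log|\F|\}$. For independent uniform signs $\omega_i$,
\[
\E\max_{f\in\F}\Big|\frac1n\sum_{i=1}^n\omega_if(x_i)\Big|\le\sqrt{\frac rn}+\frac{CL\varphi_k(K)}{\sqrt m}.
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:decomp}. The constants $c_{f,\ell}$ contribute at most $\frac1n\sum_\ell\E|\sum_{i:\ell_i=\ell}\omega_i|\le\sqrt{r/n}$. The slack contributes at most $L\Delta$. By Cauchy--Schwarz and Lemma~\ref{lem:union}, the remainders contribute at most $Ls(1+\frac1n\log|\F|)^{1/2}$. Conclude with Proposition~\ref{prop:w1}.
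\end{proof}

\appendix
\section{Necessity of regularity for $W_2$}\label{sec:app}

Theorem~\ref{thm:main} allows any sampling distribution. Theorem~\ref{thm:w2} cannot, even if the density is bounded.

\begin{proposition}
Let $\rho$ be uniform on $([0,\frac13]\cup[\frac23,1])\times[0,1]$ and let $n\le m^{1/10}$. There is a class of at most $(m+2)^n$ functions, each with $\Lip_2(f)\le6m^{2/5}$, that with probability at least $1-3/n$ interpolates every labeling of $x_1,\dots,x_n$ by signs.
\end{proposition}

\begin{proof}
Let $N(x)$ count the points in the left strip. It is binomial, and each of its values has probability at most $m^{-1/2}$. Two independent counts are thus within $\sqrt m/n^3$ of each other with probability at most $3/n^3$. So with probability at least $1-3/n$, all the counts $N(x_i)$ are more than $\sqrt m/n^3$ apart.

Any matching between clouds $x,x'$ in the strips sends at least $|N(x)-N(x')|$ points across the gap. Hence $W_2(x,x')^2\ge|N(x)-N(x')|/(9m)$. For $0\le j\le m$, let $S_j$ be the $W_2$ distance to the set of clouds in the strips with count $j$. These $m+1$ functions separate the data with margin $\frac13m^{-1/4}n^{-3/2}\ge\frac13m^{-2/5}$, and \eqref{eq:code} gives the class.
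\end{proof}

\end{document}
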